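# Two-Parameter Divergences on Symmetric Cones and the Exact Range of Their Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functions $\Phi_{t,z}$, $t\in\mathbb R\setminus\{0,1\}$, $z>0$, obtained from the two-parameter Rényi quasi-relative entropies on a symmetric cone. Kum, Lim and Yun treated the segment $0<t=z<1$. We show that every $\Phi_{t,z}$ is a divergence. On each symmetric cone other than an orthant, the $\Phi_{t,z}$-median exists and is unique for all finite weighted data exactly in three cases: $t<0$; $0<t<1$ and $z\ge t$; $t>1$ and $1/2\le z<t$. We also find a region within which different parameters can be combined freely without losing existence or uniqueness. If the cone has an irreducible factor of rank at least three, this is the largest such region that meets the original segment.

## 1. Introduction

A divergence measures how far one point lies from another, without being required to be symmetric or to obey the triangle inequality. Minimizing a weighted sum of divergences from given points produces an average of them, called a median. This average is well defined only if the minimum is attained at exactly one point.

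Kum, Lim and Yun [18] proved that this is so for the divergences which the sandwiched quasi-relative entropies of orders $0<t<1$ define on a symmetric cone. These entropies form a segment in the two-parameter family of Audenaert and Datta [3]. In this paper we decide, for every member of that family with $z>0$ and every symmetric cone, whether medians always exist and whether they are always unique. The answer is the same for all cones other than orthants, including the Lorentz cones and the exceptional cone. It also settles a question of Jeong, Hwang and Kim [15] on left means.

The plan is as follows. Section 2 states the results and compares them with earlier work, and Section 3 collects the Jordan-algebraic background. In Section 4 we compute the Hessians of the relevant trace functions and derive their convexity properties. Existence and uniqueness of medians are proved in Section 5, and the divergence axioms in Section 6. Sections 7 and 8 show that the parameter ranges are optimal. Section 9 closes with a remaining question.

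## 2. Problem setting

Let $V$ be a Euclidean Jordan algebra with symmetric cone $\Omega$ and quadratic representation $P$. A smooth function $\Phi\colon\Omega\times\Omega\to\mathbb R$ is a *divergence* (cf. [1, 18]) if, for all $a,x\in\Omega$,

(D1) $\Phi(a,x)\ge0$, with equality exactly when $x=a$;

(D2) the derivative of $\Phi(a,\cdot)$ vanishes at $a$;

(D3) the Hessian of $\Phi(a,\cdot)$ at $a$ is positive definite.

For $(t,z)$ in $\Pi=(\mathbb R\setminus\{0,1\})\times(0,\infty)$, put
$$
F_{t,z}(a,x)=\operatorname{tr}\Big(P\big(a^{\frac{1-t}{2z}}\big)x^{\frac tz}\Big)^z,\qquad
\Phi_{t,z}(a,x)=\frac{\operatorname{tr}((1-t)a+tx)-F_{t,z}(a,x)}{t(1-t)} .
$$
Given $a_1,\dots,a_m\in\Omega$, weights $w_j>0$ and parameters $(t_j,z_j)\in\Pi$, the median problem is
$$
\operatorname*{arg\,min}_{x\in\Omega}\ \varphi(x),\qquad \varphi(x)=\sum_{j=1}^m w_j\Phi_{t_j,z_j}(a_j,x).\tag{2.1}
$$
We define three regions $\mathcal C\subset\mathcal U\subset\mathcal E\subset\Pi$ by the following table.

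| | $t<0$ | $0<t<1$ | $t>1$ |
|---|---|---|---|
| $\mathcal E$ | all $z$ | all $z$ | $z<t$ |
| $\mathcal U$ | all $z$ | $z\ge t$ | $1/2\le z<t$ |
| $\mathcal C$ | $z\ge -t$ | $z\ge t$ | $t/2\le z<t$ |

Our main results are the next two theorems.

**Theorem 2.1.** *For every $(t,z)\in\Pi$, the function $\Phi_{t,z}$ is a divergence on $\Omega$. Problem (2.1) has a minimizer if all $(t_j,z_j)$ lie in $\mathcal E$. Suppose that either*

(a) *all $(t_j,z_j)$ lie in $\mathcal C$, or*

(b) *all $(t_j,z_j)$ lie in $\mathcal U$ and the ratio $z_j/t_j$ does not depend on $j$.*

*Then the minimizer is unique, is the only critical point of $\varphi$, and depends real analytically on the points and the weights.*

**Theorem 2.2.** *Assume that $V$ is not associative, that is, $\Omega$ is not an orthant.*

(i) *If $(t,z)\in\Pi\setminus\mathcal E$, there are $a_1,a_2\in\Omega$ such that $\Phi_{t,z}(a_1,\cdot)+\Phi_{t,z}(a_2,\cdot)$ has no minimizer in $\Omega$.*

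(ii) *If $(t,z)\in\mathcal E\setminus\mathcal U$, there are $a_1,a_2\in\Omega$ such that this sum has at least two minimizers.*

(iii) *Let $(t,z)\in\mathcal U\setminus\mathcal C$ and $0<s<1$, and suppose that $V$ has a simple ideal of rank at least three. Then some problem (2.1) with $m=3$ and parameters $(t,z),(s,s),(s,s)$ has at least two minimizers.*

We shall see that $\Phi_{t,z}(x,a)=\Phi_{1-t,z}(a,x)$. The theorems therefore also describe *left* medians, the minimizers of $\sum_jw_j\Phi_{t,z}(\cdot,a_j)$.

**Corollary 2.3.** *Let $V$ be non-associative. The $\Phi_{t,z}$-median exists and is unique for all finite weighted data if and only if $(t,z)\in\mathcal U$. For $0<t<1$, a left median always exists, and it is always unique if and only if $z\ge1-t$.*

The divergence $\Phi_t$ of [18] is $t(1-t)\Phi_{t,t}$, so [18, Theorem 2.1] is the case $0<t_j=z_j<1$ of Theorem 2.1. For matrices and equal orders, that case is due to Bhatia, Jain and Lim [5]. Dinh, Le, Vo and Vuong [8] treated complex matrices and a single pair with $0<t\le z<1$. Jeong, Hwang and Kim studied the resulting mean and asked about existence and uniqueness of the left mean [15, Section 6]. Corollary 2.3 answers their question. In particular, the left median of $\Phi_t$ is always unique exactly when $t\ge1/2$. More recently, Sra [20] studied the case $t=1/2\le z\le1$ together with a convergent iteration. Vuong, Shudo and Osaka [22] found the exact uniqueness range for a different family, built from spectral geometric means.

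The positive results use the convexity statement in Theorem 4.5. For complex matrices that statement is due to Epstein [9], Carlen and Lieb [7] and Hiai [13], so in that case uniqueness under (a) is essentially a consequence of their work. Jordan-algebraic versions of Lieb's inequalities were obtained by Faybusovich [11], and a Jordan analogue of a Carlen–Lieb variational formula by Arhancet [2]. We give a direct proof of Theorem 4.5 on all symmetric cones. It rests on a second-order formula which also yields the non-uniqueness results.

## 3. Euclidean Jordan algebras and symmetric cones

We refer to [10] for the following facts. Let $e$ be the identity and $r$ the rank of $V$, and let $\langle x,y\rangle=\operatorname{tr}(xy)$. The operators $L(x)y=xy$ and $P(x)=2L(x)^2-L(x^2)$ are self-adjoint, and
$$
P(P(x)y)=P(x)P(y)P(x).\tag{3.1}
$$
We write $x\le y$ if $y-x\in\overline\Omega$. Every $P(x)$ maps $\overline\Omega$ into itself. If $x\in\Omega$, then $P(x)$ maps $\Omega$ onto itself and preserves the number of non-zero eigenvalues.

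Each $x\in V$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in a Jordan frame $c_1,\dots,c_r$. The frame determines the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and we write $v=\sum_{i\le j}v_{ij}$ accordingly. On $V_{ij}$, the operators $L(x)$ and $P(x)$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. For a primitive idempotent $c$ we have $P(c)v=\langle v,c\rangle c$.

The ordered eigenvalues are continuous, and Hirzebruch's min-max theorem [14] gives
$$
x\le y\quad\Longrightarrow\quad\lambda_i(x)\le\lambda_i(y),\qquad i=1,\dots,r.\tag{3.2}
$$
The Riemannian geodesics issuing from $y\in\Omega$ are the curves $\tau\mapsto P(y^{1/2})\exp(\tau v)$, $v\in V$. Any two points of $\Omega$ are joined by a geodesic.

We also need a standard polar decomposition.

**Lemma 3.1.** *Let $b,y\in\Omega$ and $d=P(y^{1/2})b$. There is an automorphism $k$ of $V$ with $P(b^{1/2})P(y^{1/2})=kP(d^{1/2})$. In particular, $P(b^{1/2})y$ and $P(y^{1/2})b$ have the same eigenvalues.*

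*Proof.* Put $k=P(b^{1/2})P(y^{1/2})P(d^{-1/2})$. Then $k^*k=I$ by (3.1). An orthogonal element of the identity component of the linear automorphism group of $\Omega$ is an automorphism of $V$ [10, Theorem III.5.1]. Applying the operator identity to $e$ gives $P(b^{1/2})y=kd$. $\square$

It follows that
$$
\Phi_{t,z}(a,x)=\Phi_{1-t,z}(x,a).\tag{3.3}
$$

## 4. Löwner operators and trace functions

For $s\ne0$, the Löwner operator $x\mapsto x^s$ is a real analytic diffeomorphism of $\Omega$. By Korányi's formula [16] (see also [18, Section 4]), the function $\operatorname{tr}x^s$ has gradient $sx^{s-1}$ and Hessian form
$$
h\longmapsto s\sum_{i\le j}\frac{\lambda_i^{s-1}-\lambda_j^{s-1}}{\lambda_i-\lambda_j}\,\|h_{ij}\|^2 .\tag{4.1}
$$
Quotients at coinciding arguments are understood as limits.

For $s\neq0$ and $\alpha,\beta>0$, define
$$
K_s(\alpha,\beta)=\frac{\alpha-\beta}{2}\coth\frac{\log(\alpha/\beta)}{2s}
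=\frac{\alpha+\beta}2+\frac{\alpha\beta^{1/s}-\beta\alpha^{1/s}}{\alpha^{1/s}-\beta^{1/s}},\qquad K_s(\alpha,\alpha)=s\alpha .
$$
For $n=\sum_i\lambda_ic_i\in\Omega$ and $v\in V$, set
$$
H_s(n;v)=\sum_{i\le j}K_s(\lambda_i,\lambda_j)\|v_{ij}\|^2 .
$$
This is positively homogeneous of degree one in $n$, and $H_1(n;v)=\langle n,v^2\rangle$. The kernel $K_s$ is odd and strictly increasing in $s\in\mathbb R\setminus\{0\}$. Hence so is $H_s(n;v)$ when $v\ne0$. For $s>0$,
$$
K_s(\alpha,\beta)>\frac{|\alpha-\beta|}2,\qquad \lim_{\varepsilon\downarrow0}K_s(1+\varepsilon,\varepsilon)=\frac12 .\tag{4.2}
$$

For $b\in\Omega$ and non-zero real $q,z$, consider the trace function
$$
T_b^{q,z}(x)=\operatorname{tr}\big(P(b^{1/2})x^{1/q}\big)^z .
$$
At a given point $x\in\Omega$ we use
$$
\chi(v)=\chi_{x,q}(v)=\big(P(x^{\frac1{2q}})\exp v\big)^q,\qquad n=\big(P(x^{\frac1{2q}})b\big)^z.\tag{4.3}
$$
The map $\chi\colon V\to\Omega$ is a diffeomorphism with $\chi(0)=x$, and $b\mapsto n$ is a diffeomorphism of $\Omega$.

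**Proposition 4.1.** *With the notation (4.3),*
$$
T_b^{q,z}(\chi(v))=\operatorname{tr}n+z\langle n,v\rangle+\frac z2H_z(n;v)+O(\|v\|^3).
$$

*Proof.* Put $d=n^{1/z}$, with eigenvalues $\mu_i=\lambda_i^{1/z}$. By Lemma 3.1 the left side equals
$$
\operatorname{tr}\big(P(d^{1/2})\exp v\big)^z=\operatorname{tr}\big(d+P(d^{1/2})(v+v^2/2)\big)^z+O(\|v\|^3).
$$
Expand at $d$. The gradient contributes $z\langle n,v\rangle+\frac z2\langle L(n)v,v\rangle$. By (4.1), the Hessian contributes
$$
\frac z2\sum_{i\le j}\mu_i\mu_j\frac{\mu_i^{z-1}-\mu_j^{z-1}}{\mu_i-\mu_j}\|v_{ij}\|^2
=\frac z2\sum_{i\le j}\frac{\lambda_i\mu_j-\lambda_j\mu_i}{\mu_i-\mu_j}\|v_{ij}\|^2 .
$$
The second expression for $K_z$ now gives the result. $\square$

In particular, $H_s(n;v)$ is independent of the choice of frame and is real analytic in $n$. We write $\nabla H_s(\cdot\,;v)$ for its gradient in the first variable.

**Proposition 4.2.** *With the notation (4.3), let $h=D\chi(0)v$. Then*
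$$
D^2T_b^{q,z}(x)(h,h)=z\big[H_z(n;v)-\langle\nabla H_q(x;v),n\rangle\big].
$$

*Proof.* Define $\eta\in V$ by $D^2\chi(0)(v,v)=D\chi(0)\eta$. It depends on $x,q,v$, but not on $b$ or $z$. The chain rule and Proposition 4.1 give
$$
D^2T_b^{q,z}(x)(h,h)=z\big[H_z(n;v)-\langle\eta,n\rangle\big].\tag{4.4}
$$
To identify $\eta$, take $z=q$ and $b=e+\varepsilon g$ with $g\in V$. Since $P(b^{1/2})=I+\varepsilon L(g)+O(\varepsilon^2)$,
$$
\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}T_b^{q,q}(\xi)=q\big\langle\xi^{1-1/q},L(g)\xi^{1/q}\big\rangle=q\langle g,\xi\rangle,\qquad\xi\in\Omega .
$$
This is linear in $\xi$, so the left side of (4.4) has zero derivative with respect to $b$ at $b=e$. The diffeomorphism $b\mapsto n$ sends $e$ to $x$. Hence $x$ is a critical point of $n\mapsto H_q(n;v)-\langle\eta,n\rangle$, that is, $\eta=\nabla H_q(x;v)$. $\square$

We next determine convexity properties of $H_q(\cdot\,;v)$, starting from a variational formula. Its lower bound uses the spectral frame of the symmetric logarithmic derivative, as in Braunstein and Caves [6].

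**Lemma 4.3.** *For $n\in\Omega$ and $v\in V$,*
$$
\langle L(n^{-1})^{-1}v,v\rangle=\min\{\langle n,g\rangle: g\in V,\ e+2\tau v+\tau^2g\ge0\ \text{ for all }\tau\in\mathbb R\}.
$$
*Consequently $n\mapsto L(n^{-1})^{-1}$ is concave for the order of self-adjoint operators on $V$.*

*Proof.* Put $h=P(n^{1/2})v$ and $g'=P(n^{1/2})g$. The constraint becomes $n+2\tau h+\tau^2g'\ge0$, and $\langle n,g\rangle=\operatorname{tr}g'$.

Let $l=L(n)^{-1}h$ have spectral decomposition $\sum_il_if_i$. Then $\langle h,f_i\rangle=l_i\langle n,f_i\rangle$. Pairing the constraint with $f_i$ and taking the discriminant gives $\langle g',f_i\rangle\ge l_i^2\langle n,f_i\rangle$. Thus $\operatorname{tr}g'\ge\langle n,l^2\rangle$. Equality holds for $g'=P(l)n$, which is admissible because
$$
n+2\tau h+\tau^2P(l)n=P(e+\tau l)n\ge0 .
$$
Finally, in the frame of $n$,
$$
\langle n,l^2\rangle=\langle L(n)^{-1}h,h\rangle=\sum_{i\le j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\|v_{ij}\|^2=\langle L(n^{-1})^{-1}v,v\rangle .
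$$
The admissible set of $g$ does not depend on $n$, and a minimum of linear functions is concave. $\square$

The next step uses operator monotone functions in the way familiar from the theory of monotone metrics [19].

**Proposition 4.4.** *For each $v\in V$, the function $H_s(\cdot\,;v)$ is concave on $\Omega$ if $s\ge1$. It is convex if $1/2\le s\le1$ or $s\le-1$.*

*Proof.* Since $H_1$ is linear and $H_{-s}=-H_s$, we may assume $p=1/s\in(0,1)\cup(1,2]$. We have
$$
(K_s-K_1)(\alpha,\beta)=\beta f_p(\alpha/\beta),\qquad f_p(\xi)=\frac{\xi-1}{\xi^p-1}-1,\qquad f_p(0+)=0 .
$$
For $0<p<1$, the function
$$
\frac{\xi^p-1}{\xi-1}=\frac{\sin p\pi}{\pi}\int_0^\infty\frac{\tau^p\,d\tau}{(\xi+\tau)(1+\tau)}
$$
is positive and operator decreasing. For $1<p\le2$, the function
$$
\frac{\xi^p-1}{\xi-1}=1+\xi\,\frac{\xi^{p-1}-1}{\xi-1}
$$
is positive and operator monotone. This follows from the same integral when $p<2$ and is clear when $p=2$. Therefore $f=\operatorname{sgn}(1-p)f_p$ is non-negative and operator monotone.

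Such a function has the form
$$
f(\xi)=\int_{[0,1]}\frac{\xi}{(1-\theta)\xi+\theta}\,d\mu(\theta)
$$
for a finite positive measure $\mu$ [17]. The kernel $\beta f(\alpha/\beta)$ is symmetric in $\alpha$ and $\beta$. Averaging over their interchange gives
$$
\beta f(\alpha/\beta)=\int_{[0,1]}\Big[\gamma\,\frac{\alpha^{-1}+\beta^{-1}}2+(1-\gamma)\frac2{\alpha+\beta}\Big]^{-1}d\mu(\theta),\qquad\gamma=4\theta(1-\theta).
$$
Consequently
$$
\operatorname{sgn}(1-p)\,(H_s-H_1)(n;v)=\int_{[0,1]}\Big\langle\big[\gamma L(n^{-1})+(1-\gamma)L(n)^{-1}\big]^{-1}v,v\Big\rangle\,d\mu(\theta).
$$
The operator in the integrand is a weighted harmonic mean of $L(n^{-1})^{-1}$ and $L(n)$. Harmonic means of positive definite operators are monotone and jointly concave [17]. By Lemma 4.3, the integral is concave in $n$. $\square$

**Theorem 4.5.** *Let $b\in\Omega$ and $z>0$. The function $T_b^{q,z}$ is concave on $\Omega$ if $q\ge1$ and $z\le q$. It is convex if $1/2\le q\le1$ and $z\ge q$, or if $q\le-1$. In each case its Hessian is definite everywhere provided $z\ne q$.*

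*Proof.* If $H_q(\cdot\,;v)$ is concave, the tangent inequality and homogeneity give $H_q(n;v)\le\langle\nabla H_q(x;v),n\rangle$. Proposition 4.2 then yields
$$
D^2T_b^{q,z}(x)(h,h)\le z\,[H_z(n;v)-H_q(n;v)].
$$
If $H_q(\cdot\,;v)$ is convex, the inequality is reversed. Now use Proposition 4.4 and the strict monotonicity of $H_s$ in $s$. $\square$

## 5. Medians

For $(t,z)\in\Pi$ and $a,x\in\Omega$, we now put
$$
q=\frac zt,\qquad\kappa=\frac z{t(1-t)},\qquad b=a^{\frac{1-t}z},\qquad n=\big(P(x^{\frac1{2q}})b\big)^z .\tag{5.1}
$$
The quantities belonging to the $j$th term of $\varphi$ carry the index $j$. For fixed $x$, the map $a\mapsto n$ is a diffeomorphism of $\Omega$, and $n=x$ exactly when $a=x$.

Since $F_{t,z}(a,\cdot)=T_b^{q,z}$ and $\operatorname{tr}=T_e^{q,q}$, Proposition 4.1 gives
$$
\Phi_{t,z}(a,\chi_{x,q}(v))=\Phi_{t,z}(a,x)+\kappa\langle x-n,v\rangle+\frac\kappa2\big[H_q(x;v)-H_z(n;v)\big]+O(\|v\|^3).\tag{5.2}
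$$

If $\alpha e\le b\le\beta e$ with $\alpha>0$, then Lemma 3.1 and (3.2) show that
$$
\alpha^z\operatorname{tr}x^t\le F_{t,z}(a,x)\le\beta^z\operatorname{tr}x^t.\tag{5.3}
$$
Extend $\Phi_{t,z}(a,\cdot)$ to $\partial\Omega$ by its defining formula if $t>0$, and by $+\infty$ if $t<0$. In view of (5.3), the extension is continuous from $\Omega\times\overline\Omega$ to $(-\infty,+\infty]$. It tends to $+\infty$ as $\|x\|\to\infty$, locally uniformly in $a$. Hence $\varphi$ always attains its minimum on $\overline\Omega$.

**Proposition 5.1.** *If all $(t_j,z_j)$ lie in $\mathcal E$, every minimizer of $\varphi$ on $\overline\Omega$ belongs to $\Omega$.*

*Proof.* This is clear if some $t_j<0$, so let all $t_j$ be positive. Let $x\in\partial\Omega$, let $c$ be its spectral idempotent for the eigenvalue $0$, and put $x_\varepsilon=x+\varepsilon c$. We show that each term of $\varphi$ is strictly smaller at $x_\varepsilon$ than at $x$ for small $\varepsilon>0$.

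Drop the index $j$ and put
$$
d_\varepsilon=P(b^{1/2})x_\varepsilon^{1/q}=P(b^{1/2})\big(x^{1/q}+\varepsilon^{1/q}c\big).
$$
Then $d_0$ is singular and $d_0\le d_\varepsilon\le d_0+\beta\varepsilon^{1/q}e$. For small $\varepsilon$ we also have $d_\varepsilon\ge\alpha\varepsilon^{1/q}e$. By (3.2),
$$
\alpha^z\varepsilon^t\le F_{t,z}(a,x_\varepsilon)-F_{t,z}(a,x)\le C\varepsilon^{\min\{t,\,1/q\}}
$$
with $C$ independent of $\varepsilon$.

If $0<t<1$, the lower bound exceeds the increment $t\varepsilon\operatorname{tr}c$ of the linear term. If $t>1$ and $z<t$, the upper bound is $o(\varepsilon)$, while $t(1-t)<0$. In both cases $\Phi_{t,z}(a,x_\varepsilon)<\Phi_{t,z}(a,x)$. $\square$

**Theorem 5.2.** *Under condition* (a) *or* (b) *of Theorem 2.1, $\varphi$ has exactly one critical point. It is the minimizer, and the Hessian of $\varphi$ there is positive definite.*

*Proof.* A minimizer exists by Proposition 5.1. Under (a), Theorem 4.5 shows that each $-F_{t_j,z_j}(a_j,\cdot)/(t_j(1-t_j))$ has positive definite Hessian everywhere. The assertions follow.

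Assume (b), with common ratio $q$. If $q\ge1/2$, all the parameters lie in $\mathcal C$ and we are done.

If $0<q<1/2$, then $t_j>1$ and $z_j\ge1/2$ for every $j$. The substitution $x=y^{2q}$ gives
$$
\varphi(y^{2q})=\text{const}+\sum_j\frac{w_j}{t_j(t_j-1)}\Big[T_{b_j}^{1/2,z_j}(y)-t_j\operatorname{tr}y^{2q}\Big].
$$
Each $T_{b_j}^{1/2,z_j}$ is convex by Theorem 4.5, and $\operatorname{tr}y^{2q}$ has negative definite Hessian by (4.1). Thus $y\mapsto\varphi(y^{2q})$ has positive definite Hessian everywhere.

If $q<0$, we use geodesic convexity (cf. [21] for matrices). Here all $t_j$ and $\kappa_j$ are negative. By (5.2), the second derivative of $y\mapsto\varphi(y^q)$ along a non-constant geodesic has, at each point, the form
$$
\sum_jw_j\kappa_j\big[H_q(x;v)-H_{z_j}(n_j;v)\big],\qquad v\ne0 .
$$
It is positive because $H_q(x;v)<0<H_{z_j}(n_j;v)$. Two distinct critical points therefore cannot lie on one geodesic.

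Critical points, and definiteness of the Hessian at them, are preserved by diffeomorphisms. This finishes the last two cases. $\square$

The analytic dependence asserted in Theorem 2.1 now follows from the analytic implicit function theorem. Under (b), formula (5.2) also characterizes the median as the unique solution in $\Omega$ of
$$
x=\sum_{j=1}^mu_j\Big(P\big(x^{\frac{t_j}{2z_j}}\big)a_j^{\frac{1-t_j}{z_j}}\Big)^{z_j},\qquad u_j=\frac{w_j/(1-t_j)}{\sum_iw_i/(1-t_i)} .
$$

## 6. Divergences

The following proposition completes the proof of Theorem 2.1.

**Proposition 6.1.** *$\Phi_{t,z}$ is a divergence for every $(t,z)\in\Pi$.*

*Proof.* Clearly $\Phi_{t,z}(a,a)=0$. By (5.2), $x$ is a critical point of $\Phi_{t,z}(a,\cdot)$ exactly when $n=x$, that is, when $x=a$. This gives (D2).

If $t<1$, a minimizer in $\Omega$ exists by Proposition 5.1, and every minimizer must equal $a$. This proves (D1) for $t<1$, and (3.3) extends it to $t>1$.

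By (5.2), the Hessian at $x=a$ in the direction $D\chi(0)v$ is $\kappa[H_q(a;v)-H_z(a;v)]$. For $v\ne0$ this has the sign of $\kappa(q-z)=q^2$, which proves (D3). $\square$

## 7. Counterexamples for $m=2$

We first show that one critical point which is not a minimizer forces non-uniqueness of the global minimizer, possibly for different data.

**Lemma 7.1.** *Fix the weights, and fix parameters in $\mathcal E$. Suppose that for some $\mathbf a\in\Omega^m$ the function $\varphi=\varphi_{\mathbf a}$ has a critical point which is not a minimizer. Then $\varphi_{\mathbf a'}$ has at least two minimizers for some $\mathbf a'\in\Omega^m$.*

*Proof.* Let $M=\{(\mathbf a,x)\in\Omega^{m+1}:\nabla\varphi_{\mathbf a}(x)=0\}$. The map $(\mathbf a,x)\mapsto(n_1,\dots,n_m,x)$ is a diffeomorphism of $\Omega^{m+1}$. By (5.2), in these coordinates $M$ is given by
$$
\sum_jw_j\kappa_j\big(D\chi_{x,q_j}(0)^*\big)^{-1}(x-n_j)=0 .
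$$
The derivative of the left side with respect to $n_1$ is invertible, so $M$ is a manifold of dimension $m\dim V$. The segment from a point $(n_1,\dots,n_m,x)$ of $M$ to $(x,\dots,x,x)$ lies in $M$, as does the whole diagonal. Hence $M$ is connected.

Suppose that every $\varphi_{\mathbf a}$ has a unique minimizer $W(\mathbf a)$. If $\mathbf a_k\to\mathbf a$, the remarks following (5.3) show that $W(\mathbf a_k)$ is bounded and that its cluster points minimize $\varphi_{\mathbf a}$ on $\overline\Omega$. By Proposition 5.1 they all equal $W(\mathbf a)$. So $W$ is continuous, and its graph is closed in $M$.

The graph is also open in $M$, by invariance of domain applied to the continuous injection $\mathbf a\mapsto(\mathbf a,W(\mathbf a))$. It therefore equals $M$. Thus every critical point is a minimizer, contrary to the hypothesis. $\square$

Let $V$ be non-associative. There is a Jordan frame with $V_{12}\ne\{0\}$. Choose $u\in V_{12}$ with $\|u\|^2=2$. Then $u^2=c_1+c_2$, and $c_1,c_2,u$ span a copy of the real symmetric $2\times2$ matrices. For $0<\rho<1$, the elements
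$$
f_\pm=\frac{1+\rho}2c_1+\frac{1-\rho}2c_2\pm\frac{\sqrt{1-\rho^2}}2\,u\tag{7.1}
$$
are primitive idempotents. We index the two data points by $\pm$ and give each the weight $1/2$.

*Proof of Theorem 2.2*(ii). Given $n_\pm\in\Omega$, put $x=(n_++n_-)/2$ and choose $a_\pm$ corresponding to $n_\pm$ in (5.1). By (5.2), $x$ is a critical point of $\varphi$. By Lemma 7.1 it suffices to arrange that
$$
\kappa\Big[H_q(x;u)-\frac12\sum_\pm H_z(n_\pm;u)\Big]<0.\tag{7.2}
$$
The set $\mathcal E\setminus\mathcal U$ has two parts.

First let $0<z<t<1$, so that $\kappa>0$ and $0<q<1$. Choose $\rho\in(q,1)$ and $n_\pm=e\pm\rho(c_1-c_2)$. Then $x=e$ and $H_q(e;u)=2q$, while $H_z(n_\pm;u)>2\rho$ by (4.2). This gives (7.2).

Next let $t>1$ and $z<1/2$, so that $\kappa<0<q$. Choose $\rho$ with $z/(1-z)<\rho<1$, and put $n_\pm=f_\pm+\varepsilon e$. The eigenvalues of $x$ at $c_1$ and $c_2$ differ by $\rho$, so $H_q(x;u)>\rho$ by (4.2).

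Consider the frame $f_\pm,\ c_1+c_2-f_\pm,\ c_3,\dots,c_r$. In it, $u$ has two diagonal components of squared norm $1-\rho^2$ each, and one off-diagonal component of squared norm $2\rho^2$. Hence
$$
H_z(n_\pm;u)=z(1+2\varepsilon)(1-\rho^2)+2\rho^2K_z(1+\varepsilon,\varepsilon)\longrightarrow z(1-\rho^2)+\rho^2
$$
as $\varepsilon\downarrow0$. The limit is less than $\rho$, because
$$
z(1-\rho^2)+\rho^2-\rho=(1-\rho)\big(z-(1-z)\rho\big)<0 .
$$
Thus (7.2) holds for small $\varepsilon$. $\square$

*Proof of Theorem 2.2*(i). Here $z\ge t>1$, so $1\le q<z$. Take $\rho=1/2$ in (7.1) and put $c_0=e-c_1-c_2$, which may be zero. For $0<\varepsilon<1$, choose $a_\pm$ so that
$$
b_\pm=f_\pm+\varepsilon(c_1+c_2)+\varepsilon^{-1}c_0 .
$$
Up to a positive factor and an additive constant, $\varphi(y^q)$ equals
$$
G_\varepsilon(y)=\frac1{2z}\sum_\pm\operatorname{tr}\big(P(b_\pm^{1/2})y\big)^z-\frac1q\operatorname{tr}y^q .
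$$
Computing in the subalgebra spanned by $c_0,c_1,c_2,u$, we find that
$$
P(b_\pm^{1/2})c_1\to\tfrac34f_\pm,\qquad P(b_\pm^{1/2})c_2\to\tfrac14f_\pm\qquad(\varepsilon\downarrow0).\tag{7.3}
$$
The function $g(\tau)=\frac1z(\tau/4)^z-\frac1q\tau^q$ has a unique minimizer $\tau_0$ on $[0,\infty)$. It is positive and satisfies $(\tau_0/4)^{z-1}=4\tau_0^{q-1}$. By (7.3), $G_\varepsilon(\tau_0c_2)\to g(\tau_0)$.

Suppose that every $G_\varepsilon$ has a minimizer $y_\varepsilon\in\Omega$, and put $d_{\pm,\varepsilon}=P(b_\pm^{1/2})y_\varepsilon$. By continuity $y_\varepsilon$ also minimizes $G_\varepsilon$ on $\overline\Omega$, so
$$
\limsup_{\varepsilon\downarrow0}G_\varepsilon(y_\varepsilon)\le g(\tau_0).\tag{7.4}
$$
Let $S_\varepsilon=\frac12\sum_\pm\operatorname{tr}d_{\pm,\varepsilon}$. Then
$$
S_\varepsilon\ge\big\langle y_\varepsilon,\tfrac34c_1+\tfrac14c_2+\varepsilon^{-1}c_0\big\rangle\ge\tfrac14\operatorname{tr}y_\varepsilon,\qquad
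G_\varepsilon(y_\varepsilon)\ge\frac{r^{1-z}}zS_\varepsilon^z-\frac{(4S_\varepsilon)^q}q .
$$
Since $z>q$, the numbers $S_\varepsilon$ stay bounded as $\varepsilon\downarrow0$. Along a sequence, therefore, $y_\varepsilon\to y$ and $d_{\pm,\varepsilon}\to d_\pm$ in $\overline\Omega$, with $\langle y,c_0\rangle=0$. From $P(b_\pm^{1/2})f_\pm=(1+\varepsilon)f_\pm$ we obtain $\langle d_\pm,f_\pm\rangle=\langle y,f_\pm\rangle$. It follows that
$$
\frac12\sum_\pm\operatorname{tr}d_\pm^z\ \ge\ \frac12\sum_\pm\langle d_\pm,f_\pm\rangle^z\ \ge\ \big\langle y,\tfrac34c_1+\tfrac14c_2\big\rangle^z\ \ge\ \Big(\frac{\operatorname{tr}y}4\Big)^z.\tag{7.5}
$$
Also $\operatorname{tr}y^q\le(\operatorname{tr}y)^q$. Thus $\lim G_\varepsilon(y_\varepsilon)\ge g(\operatorname{tr}y)$.

By (7.4), $\operatorname{tr}y=\tau_0$ and equality holds throughout (7.5). The first equality forces $d_\pm$ to be a multiple of $f_\pm$, and the other two give $d_\pm=(\tau_0/4)f_\pm$.

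Finally, pair the equation $\nabla G_\varepsilon(y_\varepsilon)=0$ with $c_1$:
$$
\langle y_\varepsilon^{q-1},c_1\rangle=\frac12\sum_\pm\big\langle d_{\pm,\varepsilon}^{z-1},P(b_\pm^{1/2})c_1\big\rangle .
$$
The left side is at most $(\operatorname{tr}y_\varepsilon)^{q-1}$, which tends to $\tau_0^{q-1}$. By (7.3), the right side tends to $\frac34(\tau_0/4)^{z-1}=3\tau_0^{q-1}$. This is a contradiction. $\square$

## 8. A mixed problem for $m=3$

Suppose that $V$ has a simple ideal of rank at least three. By the classification [10, Chapter V], this ideal is an algebra of Hermitian matrices over the reals, complex numbers, quaternions or octonions. So $V$ contains the real symmetric $3\times3$ matrices as a subalgebra, and their diagonal units $c_1,c_2,c_3$ are primitive in $V$.

Let $(t,z)\in\mathcal U\setminus\mathcal C$. Then $t(1-t)<0$, and $p=t/z$ satisfies $p<-1$ or $p>2$. The determinant test in the next proof is the classical one for matrix convexity (see [12]).

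**Lemma 8.1.** *There are $a,x\in\Omega$ and $h\in V$ such that $P(c_3)h=P(e-c_3)h=0$ and $\psi=\Phi_{t,z}(a,\cdot)$ satisfies $D^2\psi(x)(h,h)<0$.*

*Proof.* With $E_{ij}$ denoting matrix units, put
$$
x_0=e+(\mu-1)c_2,\qquad h=\xi_1(E_{13}+E_{31})+\xi_2(E_{23}+E_{32}),
$$
where $\mu>0$. Then $h$ has the required vanishing properties. Let $f$ be the rank-one projection onto the line through $(1,1,0)$, and put $g(\tau)=\langle(x_0+\tau h)^p,f\rangle$.

Write $\phi[\cdot,\cdot,\cdot]$ for the second divided difference of $\phi(\lambda)=\lambda^p$. The Daleckii–Krein formulas [4, Section V.3] give $g'(0)=0$ and
$$
g''(0)=\phi[1,1,1]\,\xi_1^2+2\phi[1,1,\mu]\,\xi_1\xi_2+\phi[1,\mu,\mu]\,\xi_2^2 .
$$
As $\mu\to1$, the determinant of this quadratic form divided by $(\mu-1)^2$ tends to
$$
\binom p2\binom p4-\binom p3^2=-\frac{p^2(p-1)^2(p-2)(p+1)}{144}<0 .
$$
We may therefore choose $\mu,\xi_1,\xi_2$ with $g''(0)<0$. Then $g(\tau)^z+g(-\tau)^z<2g(0)^z$ for some small $\tau>0$.

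Choose $a$ so that $b=f+\varepsilon e$. As $\varepsilon\downarrow0$, we have $F_{t,z}(a,\xi)\to\langle\xi^p,f\rangle^z$ for every $\xi\in\Omega$. So for small $\varepsilon$, the function $F_{t,z}(a,\cdot)$ is not convex on the segment $[x_0-\tau h,x_0+\tau h]$. Since $t(1-t)<0$, neither is $\psi$. Some point $x$ of this segment satisfies $D^2\psi(x)(h,h)<0$. $\square$

*Proof of Theorem 2.2*(iii). Take $\psi,x,h$ from Lemma 8.1 and put $v=P(x^{-1/2})h$. For $\sigma>0$, consider
$$
\varphi=\sigma\psi+\frac{1-s}2\big[\Phi_{s,s}(a_1,\cdot)+\Phi_{s,s}(a_2,\cdot)\big].
$$
Let $n_1,n_2$ correspond to $a_1,a_2$ as in (5.1). They can be prescribed arbitrarily in $\Omega$. For the parameter $(s,s)$ we have $q=1$ and $D\chi(0)=P(x^{1/2})$. Hence (5.2) and Proposition 4.2 give
$$
\nabla\varphi(x)=\sigma\nabla\psi(x)+e-P(x^{-1/2})\frac{n_1+n_2}2,\tag{8.1}
$$
$$
D^2\varphi(x)(h,h)=\sigma D^2\psi(x)(h,h)+\frac12\sum_{k=1}^2(H_1-H_s)(n_k;v).
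$$
By (4.2), $(K_1-K_s)(\alpha,\beta)\le\min\{\alpha,\beta\}\le\sqrt{\alpha\beta}$. Therefore
$$
D^2\varphi(x)(h,h)\le\sigma D^2\psi(x)(h,h)+\frac{R(n_1)+R(n_2)}2,\qquad R(n)=\langle P(n^{1/2})v,v\rangle.\tag{8.2}
$$
The function $R$ is continuous on $\overline\Omega$. If the non-zero eigenvalues of $n$ are at least $\delta>0$, the Peirce decomposition gives $R(n)\le\delta^{-3}\|P(n)v\|^2$.

We first choose $n_1,n_2$ on the boundary. Put $f_1=c_3$ and $f_2=e-c_3$, and for small $\sigma$ let
$$
g_k=P\big((e+\sigma\nabla\psi(x))^{1/2}\big)f_k,\qquad n_k=2P(x^{1/2})g_k .
$$
Then $\bar n=(n_1+n_2)/2$ lies in $\Omega$, and the right side of (8.1) vanishes. Since $g_k=f_k+O(\sigma)$ and $P(f_k)h=0$, formula (3.1) yields
$$
P(n_k)v=4P(x^{1/2})P(g_k)h=O(\sigma).
$$
The number of non-zero eigenvalues of $n_k$ is the same for all small $\sigma\ge0$, so these eigenvalues stay bounded away from zero. Hence $R(n_k)=O(\sigma^2)$. Fix $\sigma>0$ so small that the right side of (8.2) is negative.

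Now replace $n_k$ by $(1-\varepsilon)n_k+\varepsilon\bar n\in\Omega$. The mean $\bar n$ is unchanged, and the right side of (8.2) remains negative for small $\varepsilon>0$. For the corresponding $a_1,a_2\in\Omega$, the point $x$ is a critical point of $\varphi$ but not a minimizer. Lemma 7.1 completes the proof. $\square$

## 9. Conclusion

Every $\Phi_{t,z}$ with $(t,z)\in\Pi$ is a divergence on every symmetric cone. Unless the cone is an orthant, its medians always exist exactly on $\mathcal E$, and they always exist and are unique exactly on $\mathcal U$. Outside these regions the failure already occurs for two points of equal weight.

Parameters from $\mathcal C$ can be combined freely. If the cone has an irreducible factor of rank at least three, every set of parameters with this property that contains one pair $(s,s)$, $0<s<1$, is contained in $\mathcal C$. The proof of this last statement uses three orthogonal idempotents in one simple ideal, and so it leaves the following question open.

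*On a Lorentz cone, which parameters in $\mathcal U\setminus\mathcal C$ can be combined with the sandwiched divergences without losing uniqueness of the median?*

## References

[1] S. Amari, *Information Geometry and its Applications*, Springer, 2016.

[2] C. Arhancet, *Spectral nonassociative $\mathrm L^p$-spaces for $\mathrm{JBW}^*$-algebras*, arXiv:2608.14231.

[3] K. M. R. Audenaert and N. Datta, *$\alpha$-$z$-Rényi relative entropies*, J. Math. Phys. **56** (2015), 022202.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] R. Bhatia, T. Jain and Y. Lim, *Strong convexity of sandwiched entropies and related optimization problems*, Rev. Math. Phys. **30** (2018), 1850014.

[6] S. L. Braunstein and C. M. Caves, *Statistical distance and the geometry of quantum states*, Phys. Rev. Lett. **72** (1994), 3439–3443.

[7] E. A. Carlen and E. H. Lieb, *A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity*, Lett. Math. Phys. **83** (2008), 107–126.

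[8] T. H. Dinh, C. T. Le, B. K. Vo and T. D. Vuong, *The $\alpha$-$z$-Bures Wasserstein divergence*, Linear Algebra Appl. **624** (2021), 267–280.

[9] H. Epstein, *Remarks on two theorems of E. Lieb*, Comm. Math. Phys. **31** (1973), 317–325.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[11] L. Faybusovich, *E. Lieb convexity inequalities and noncommutative Bernstein inequality in Jordan-algebraic setting*, preprint, University of Notre Dame, 2014.

[12] F. Hansen and J. Tomiyama, *Differential analysis of matrix convex functions*, Linear Algebra Appl. **420** (2007), 102–116.

[13] F. Hiai, *Concavity of certain matrix trace and norm functions*, Linear Algebra Appl. **439** (2013), 1568–1589.

[14] U. Hirzebruch, *Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren*, Math. Ann. **186** (1970), 65–69.

[15] M. Jeong, J. Hwang and S. Kim, *Right mean for the $\alpha$-$z$ Bures-Wasserstein quantum divergence*, arXiv:2201.03732.

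[16] A. Korányi, *Monotone functions on formally real Jordan algebras*, Math. Ann. **269** (1984), 73–76.

[17] F. Kubo and T. Ando, *Means of positive linear operators*, Math. Ann. **246** (1980), 205–224.

[18] S. Kum, Y. Lim and S. Yun, *Divergences on symmetric cones and medians*, Taiwanese J. Math. **26** (2022), 867–886.

[19] D. Petz, *Monotone metrics on matrix spaces*, Linear Algebra Appl. **244** (1996), 81–96.

[20] S. Sra, *The $p$-Bures-Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures-Wasserstein barycenters)*, arXiv:2610.15889.

[21] S. Sra and R. Hosseini, *Conic geometric optimization on the manifold of positive definite matrices*, SIAM J. Optim. **25** (2015), 713–739.

[22] T. D. Vuong, H. Shudo and H. Osaka, *Alternative-mean trace divergences: geometry, data processing, and barycenters*, arXiv:2609.00034.
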